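\documentclass[journal,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pol}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}_N}
\newcommand{\DN}{\mathcal{D}_N}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Opt}{\mathcal{U}^*}
\newcommand{\Err}{\mathcal{E}_N}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ex}{\mathrm{e}}

\begin{document}
\title{Pseudospectral Optimal Control of Regular Analytic Ensembles: Convergence Rates without Coercivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controls for inhomogeneous ensembles are often computed by Legendre--Gauss--Lobatto collocation, with the dynamics enforced up to a tolerance. Ruths and Li stated that the interpolants of the discrete optimal solutions have an optimal limit point. We prove a quantitative form of this statement for nonlinear ensembles with analytic data and finitely many averaged terminal constraints. We assume that the optimal relaxed controls are ordinary and normal, and that they minimize the Hamiltonian at a unique, interior, uniformly nondegenerate point. The second variation may be degenerate, optimal controls need not be isolated, and the discrete problem is not regularized. If the tolerance tends to zero no faster than a certain exponential, then the interpolants of the globally optimal discrete controls are uniformly analytic. They approach the set of optimal controls, with all derivatives, at a rate that is a power of the tolerance plus the parameter sampling error. This rate is exponential for suitable tolerances and grids when the dependence on the parameter is also analytic. We also find the first-order effect of the tolerance on the optimal cost, and a selection rule for the limit points.
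\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} magnetic resonance, one pulse must steer a continuum of spins whose frequencies and field strengths differ. Ruths and Li \cite{RL} posed such design tasks as optimal ensemble control problems and solved them by a multidimensional pseudospectral method. Their main theorem states that the interpolating polynomials of the discrete optimal solutions have a limit point which is optimal for the continuous problem. It concerns a single system and gives no rate. The ensemble case is outlined in a remark.

The method is chosen for its rapid convergence, but the available error estimates do not explain this convergence in pulse design. They require either a feedback linearizable system and added bounds on the discrete solution \cite{Kang}, or a coercive second variation \cite{Hager}. The Bloch ensemble is not feedback linearizable \cite{RL}. Coercivity fails at every nonzero optimal inversion pulse, because the phase of such a pulse can be rotated at no cost.

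In this article we obtain rates without either requirement, for the nonlinear program of \cite{RL} and its ensemble version. We assume analytic data, normality, and a pointwise regularity condition on the Hamiltonian, and we exclude optimal controls that exist only in relaxed form. The main step shows that the discrete minimizers are analytic uniformly in the order of approximation and in the number of sampled systems. Convergence of the controls with all derivatives, and the leading term of the cost error, follow from this. The results concern global minimizers. They do not cover state constraints, or optimal controls with junctions on the boundary of the control set.

Section~\ref{sec:theory} states the problem and the assumptions, and Section~\ref{sec:examples} checks them for the Bloch equations. Section~\ref{sec:convergence} discusses earlier convergence results and develops the tools. The main theorem is proved in Section~\ref{sec:main}.

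\section{Motivation \& Theory}\label{sec:theory}

\subsection{Optimal Ensemble Control}
Let $\Omega=[-1,1]$. The parameter $s$ ranges over a compact metric space $D$ with a Borel probability measure $\mu$; a single system corresponds to a one-point space. Let $U\subset\R^m$ be compact. A control is \emph{admissible} if it is measurable with values in $U$.

\begin{problem}[Continuous-Time Optimal Ensemble Control]\label{prob:C}
Over admissible controls $v$,
\begin{align*}
\min\ \ &J(v)=\int_D\varphi(s,x^v(1,s))\,d\mu+\int_\Omega\Lc(t,v(t))\,dt,\\
\text{s.t.}\ \ &\dot x^v(t,s)=f(t,s,x^v(t,s),v(t)),\qquad x^v(-1,s)=x^0(s)\in\R^n,\\
&E(v)=\int_D e(s,x^v(1,s))\,d\mu=0\in\R^l .
\end{align*}
\end{problem}

The case $l=0$ is allowed. We write $J^*$ for the optimal cost and $\Opt$ for the set of optimal controls. When $\mu$ is replaced by another probability measure $\pi$, we write $J_\pi$ and $E_\pi$.

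For a multiplier $\zeta\in\R^l$, the costate $p^{v,\zeta}$ solves
$$\dot p=-f_x^\top p,\qquad p(1,s)=\nabla_x(\varphi+\zeta\cdot e)(s,x^v(1,s)).$$
Put $z^{v,\zeta}(t)=(x^v(t,\cdot),p^{v,\zeta}(t,\cdot))$. For a pair $z=(x,p)$ of continuous functions of $s$, the averaged Hamiltonian is
$$H_\pi(t,z,u)=\Lc(t,u)+\int_D p(s)\cdot f(t,s,x(s),u)\,d\pi .$$
We measure $z$ in the supremum norm over the support of $\pi$. The $L^2$ gradient of $J_\pi+\zeta\cdot E_\pi$ at $v$ is
$$\G_\pi(v,\zeta)(t)=\partial_uH_\pi(t,z^{v,\zeta}(t),v(t)).$$

A \emph{relaxed control} assigns to each time a probability measure on $U$, against which $f$ and $\Lc$ are averaged. Relaxed controls form a weak$^*$ sequentially compact set, on which $J$ and $E$ are continuous under (A1) below \cite{Warga}. Our assumptions are the following.

\begin{enumerate}
\item[(A1)] \emph{Analytic data.} The function $x^0$ is continuous, and $|f|\le K(1+|x|)$ on $\Omega\times D\times\R^n\times U$. The functions $f,\varphi,e,\Lc$ extend holomorphically in $(t,x,u)$ to a complex neighborhood of $\Omega\times\R^n\times U$ that does not depend on $s$. The extensions are jointly continuous in all variables.
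\item[(A2)] \emph{No chattering.} Problem~\ref{prob:C} is feasible, and every optimal relaxed control is an ordinary control.
\item[(A3)] \emph{Regularity and normality.} There is $\beta>0$ such that each $u^*\in\Opt$ has a multiplier $\zeta^*$, $|\zeta^*|\le1/\beta$, with the following properties. For every $t$, the ball of radius $\beta$ about $u^*(t)$ lies in $U$ and, with $z^*=z^{u^*,\zeta^*}$,
\begin{equation}\label{eq:growth}
H_\mu(t,z^*(t),u)\ge H_\mu(t,z^*(t),u^*(t))+\beta|u-u^*(t)|^2\qquad(u\in U).
\end{equation}
Moreover, the derivative of $E$ at $u^*$ maps onto $\R^l$.
\end{enumerate}

Inequality \eqref{eq:growth} is a pointwise Weierstrass--Legendre condition. It allows conjugate points at the final time and continua of optimal controls. Normality makes $\zeta^*$ unique, so we can define the \emph{sensitivity} of an optimal control,
$$\Sigma(u^*)=\int_D\|p^{u^*,\zeta^*}(\cdot,s)\|_{L^2(\Omega)}\,d\mu .$$

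\begin{remark}
A running cost that depends on the state can be carried, and discretized, as an additional state. The growth bound in (A1) is used only to bound trajectories, so it is not needed for this component.
\end{remark}

\subsection{Multidimensional Pseudospectral Method}
Let $t_0<\dots<t_N$ and $w_0,\dots,w_N$ be the Legendre--Gauss--Lobatto (LGL) nodes and weights. We identify a nodal vector $h$ with its interpolant $\I h\in\Pol_N$, and write $\DN h$ for the nodal values of the derivative of $\I h$. Put $\langle g,h\rangle_N=\sum_kw_k\,g_k\cdot h_k$, with norm $\|\cdot\|_N$. The quadrature is exact on $\Pol_{2N-1}$. The Legendre polynomials $L_0,\dots,L_N$ are orthogonal for this product, with $\|L_k\|_N^2=2/(2k+1)$ for $k<N$ and $\|L_N\|_N^2=2/N$ \cite{Canuto}. In particular $\|\I h\|_2\le\|h\|_N$.

The measure $\mu$ is replaced by finitely supported probability measures $\nu=\nu_N$ that converge weakly to $\mu$. We call the atoms of $\nu$ the \emph{samples}. The tensor LGL grids of \cite{RL} are one choice. The sampling error is
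$$\Err=\sup_{v\ \text{admissible}}\big(|J_\nu(v)-J(v)|+|E_\nu(v)-E(v)|\big).$$
By Gronwall's inequality, $z^{v,\zeta}(t)$ is bounded and equicontinuous in $s$, uniformly in $v$, $t$ and bounded $\zeta$. Weak convergence is uniform on such families. Hence $\Err\to0$. For the same reason, replacing $\mu$ by $\nu$ changes $\Sigma$, and also $H_\mu(t,z^{v,\zeta}(t),u)$ and its first two derivatives in $u$, by amounts that tend to zero uniformly.

\section{Examples}\label{sec:examples}
Consider the Bloch ensemble
$$\dot M=[\omega\Omega_z+\epsilon u_1\Omega_y+\epsilon u_2\Omega_x]M,$$
which starts from $(0,0,1)^\top$. Here $\Omega_x,\Omega_y,\Omega_z$ generate rotations, $|u|\le A$, and $s=(\omega,\epsilon)$ is uniformly distributed on a rectangle on which $\epsilon>0$ has mean $1$. Rescaling time to $\Omega$ multiplies the Hamiltonian by a constant and does not affect what follows. Assumption (A1) is clear.

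\subsection{Robust $\pi$ Pulse}
Take $\varphi=M_z$, $\Lc=\lambda|u|^2$ with $\lambda>0$, and $l=0$. Replacing a relaxed control by its mean preserves the trajectory, and lowers the energy unless the control was ordinary. This gives (A2).

Up to a term independent of $u$, the Hamiltonian is $\lambda|u|^2+b(t)\cdot u$. States and costates are unit vectors, so $|b(t)|\le1$. By the minimum principle, (A3) holds whenever $A>1/(2\lambda)$. The inversion problem of \cite[Sec.~III-A]{RL} has $D=[-1,1]\times[0.9,1.1]$, and $\lambda=5/2$ after the measure is normalized. It is therefore covered for every $A>1/5$ and every duration.

A constant rotation of $(u_1,u_2)$ rotates all trajectories about the $z$ axis and preserves the cost. Every nonzero optimal pulse thus lies on a circle of optimal pulses, and the second variation is not coercive there.

\subsection{Constant-Amplitude Pulses}
Now take $\Lc=0$ and $l=0$, and suppose that $b(t)$ is bounded away from zero along the optimal controls. These controls satisfy $u^*=-Ab/|b|$, so they lie on the boundary of $U$. Substitute
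$$u=A\,\frac{\sin|y|}{|y|}\,y,\qquad |y|\le3\pi/4 .$$
This map is analytic and onto $U$, and each boundary point of $U$ has exactly one preimage. The mean of an optimal relaxed control is optimal, hence on the boundary, which gives (A2). In the variable $y$ the Hamiltonian has the unique, interior, nondegenerate minimizer $-\frac\pi2b/|b|$, which gives (A3). The discrete problem below involves only nodal values of the control, so the substitution merely reparameterizes it. Our results then apply to the interpolants of $y$.

\section{Convergence}\label{sec:convergence}
We study the following discretization of Problem~\ref{prob:C}.

\begin{problem}[Algebraic Nonlinear Programming]\label{prob:D}
Over $\bar u\in U^{N+1}$ and nodal states $\bar x(s)$, one for each sample $s$,
\begin{align*}
\min\ \ &\bar J=\int_D\varphi(s,\bar x_N(s))\,d\nu+\sum_{k=0}^Nw_k\Lc(t_k,\bar u_k),\\
\text{s.t.}\ \ &\|\DN\bar x(s)-f(\cdot,s,\bar x(s),\bar u)\|_N\le\delta_N,\qquad \bar x_0(s)=x^0(s),\\
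&\bar E=\int_De(s,\bar x_N(s))\,d\nu=0 .
\end{align*}
\end{problem}

The tolerance in \cite{RL} is $\delta_N=c_dN^{1-\alpha}$ with $\alpha>2$. We address three questions.
\begin{enumerate}
\item \emph{Feasibility:} Can the constraints be met with an exponentially small tolerance, however many samples are used?
\item \emph{Convergence:} Are the optimal interpolants compact in a strong norm?
\item \emph{Consistency:} How fast do they approach $\Opt$, and which optimal controls can be limits?
\end{enumerate}

Convergence of the Legendre method was proved for feedback linearizable systems in \cite{GKR} and for general systems in \cite{GRKF}, in both cases under a compactness hypothesis on the discrete solutions. The argument of \cite{RL} aims to remove that hypothesis by Rellich's theorem. It needs a Sobolev bound uniform in $N$, which the discrete constraints do not provide. Indeed, if $f$, $\varphi$ and $\Lc$ vanish and $U=[-1,1]$, then the Chebyshev polynomials $T_N$ are optimal interpolants with no limit point in $L^2$. Some further hypothesis is therefore necessary.

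Kang \cite{Kang} obtained rates for the cost without coercivity, for systems in feedback linearizable normal form, by adding bounds on the spectral coefficients to the program. Hager et al.\ \cite{Hager} obtained local rates for Gauss collocation under strong convexity and a smallness condition on $f_x$. Unlike ours, these two results allow finite smoothness, and \cite{Hager} allows active control constraints. For ensembles, consistency of parameter sampling is treated in \cite{PRG,Scag} and Monte Carlo rates in \cite{MM}, with time kept continuous. We know of no earlier rate for Problem~\ref{prob:D} that applies to degenerate optima of general nonlinear systems.

Several of our tools have earlier sources. Zou and Jiang \cite{ZJ} showed that the integral form of LGL collocation and its adjoint form the Lobatto IIIA--IIIB pair. Sandberg and Szepessy \cite{SS} estimated optimal values through discretized Hamiltonian systems. Our single-node variations give an approximate minimum principle of the kind studied in \cite{MS}. The penalization in Section~\ref{sec:main} is in the spirit of Ekeland \cite{Ek}, the reduction in the Appendix follows Simon \cite{Simon}, and the cost expansion has the form familiar from perturbation analysis \cite{BS}.

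\subsection{Theoretical Preliminaries}
From now on (A1)--(A3) hold. The letters $C$ and $c$ denote positive constants that depend only on Problem~\ref{prob:C}. Statements are made for large $N$, and the threshold may depend on the sequences involved. Multipliers satisfy $|\zeta|\le1+1/\beta$. A bounded holomorphic function on a fixed neighborhood of a compact set is Lipschitz on that set, so no convexity of $U$ is needed.

Let $\B_\rho$ be the region bounded by the ellipse with foci $\pm1$ whose semiaxes sum to $\rho>1$. Functions on $\Omega$ are \emph{uniformly analytic} if they extend holomorphically to some $\B_\rho$, with $\rho$ and a bound depending only on Problem~\ref{prob:C}. We use these classical facts \cite{DL}.
\begin{itemize}
\item A function bounded and holomorphic on $\B_\rho$ has Chebyshev coefficients $O(\rho^{-k})$. Hence uniformly analytic functions are within $C\ex^{-cN}$ of $\Pol_{N-2}$ in the supremum norm.
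\item A function with Lipschitz constant $\Lambda$ is within $C\Lambda/N$ of $\Pol_{N-2}$ (Jackson's theorem).
\item Every $P\in\Pol_N$ satisfies $\|P\|_\infty\le(N+1)\|P\|_2$, and $|P|\le\rho^N\|P\|_\infty$ on $\B_\rho$.
\end{itemize}
We also use a consequence of Cauchy's existence theorem in Banach spaces. A bounded solution of a differential equation is uniformly analytic if the vector field is holomorphic and bounded on balls of fixed radius about the points of its graph.

Define $(Sh)_j=\int_{-1}^{t_j}\I h\,dt$. Let $S^\dagger$ be the adjoint of $S$ for $\langle\cdot,\cdot\rangle_N$, and put $(\tilde Sh)_j=\sum_kw_kh_k-(S^\dagger h)_j$. Let $\Pi$ be the orthogonal projection of $\Pol_N$ onto $\Pol_{N-1}$.

\begin{lemma}[Integration Matrices]\label{lem:S}
\begin{enumerate}[(a)]
\item $S\DN x=x-x_0$, $\DN S=\Pi$, and $(Sh)_N=\sum_kw_kh_k$.
\item $\tilde S=S$ on $\Pol_{N-2}$.
\item $\max_kw_k\le CN^{-1/2}$. For $B=S$ or $\tilde S$, and $h$ with values in any normed space,
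$$\Big|(Bh)_j-\sum_{k<j}w_kh_k\Big|\le CN^{-1/4}\|h\|_N .$$
The same holds for $S^\dagger$ with the sum over $k>j$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The polynomial $\int_{-1}^tL_N=(t^2-1)\dot L_N(t)/(N(N+1))$ vanishes at the nodes. So the interpolant of $Sh$ is $\int_{-1}^t\Pi h$, and (a) follows.

Write $h=\sum\hat h_kL_k$. The coefficient of $L_N$ in $Sg$ is $\hat g_{N-1}/(2N-1)$. Splitting off $L_N$, using exactness and integrating by parts, we obtain
$$\langle Sg,h\rangle_N+\langle g,Sh\rangle_N=\langle g,1\rangle_N\langle h,1\rangle_N+\frac{2(\hat g_{N-1}\hat h_N+\hat g_N\hat h_{N-1})}{N(2N-1)} .$$
Equivalently,
\begin{equation}\label{eq:ranktwo}
\tilde Sh=Sh-\frac{\hat h_{N-1}}{2N-1}L_N-\frac{\hat h_N}{N}L_{N-1},
\end{equation}
which gives (b).

For (c) we may take $h$ scalar, after applying a norming functional. Let $\tau=N^{-1/2}$, and let $\chi$ have Lipschitz constant $1/\tau$. It is within $C\tau$ of $\Pol_{N-1}$, so exactness gives
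$$\Big|\int_\Omega\chi\,\I h\,dt-\langle\chi,h\rangle_N\Big|\le C\tau\|h\|_N .$$
With $h=1$ and a trapezoid $\chi$, this shows that the nodes in any interval of length $\tau$ have total weight at most $C\tau$. Next let $\chi$ equal $1$ for $t\le t_j-\tau$, equal $0$ for $t\ge t_j$, and be linear in between. By the Cauchy--Schwarz inequality, replacing $\chi$ by the indicator of $t<t_j$ changes each term by at most $C\sqrt\tau\|h\|_N$. This proves (c) for $S$. The last two terms of \eqref{eq:ranktwo} are $O(N^{-1/2}\|h\|_N)$, and $w_j|h_j|\le\sqrt{w_j}\|h\|_N$. The other two cases follow.
\end{IEEEproof}

By (b) and (c), for a continuous function $g$ and $B=S$ or $\tilde S$,
\begin{equation}\label{eq:consist}
\Big|(Bg)_j-\int_{-1}^{t_j}g\,dt\Big|\le C\operatorname{dist}_\infty(g,\Pol_{N-2}).
\end{equation}
The same bound holds for $S^\dagger$ and $\int_{t_j}^1$.

\begin{lemma}[Stability]\label{lem:stab}
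Let $B$ be $S$, $S^\dagger$, or $\operatorname{diag}(S,\tilde S)$. Suppose that $y=a+Bh$ in a normed space and $|h_k|\le\Lambda|y_k|+b_k$. For $N\ge N_0(\Lambda)$,
$$\max_j|y_j|\le C_\Lambda\big(\max_j|a_j|+\|b\|_N\big).$$
\end{lemma}
\begin{IEEEproof}
Let $Y=\max|y_j|$. Lemma~\ref{lem:S}(c) gives
$$|y_j|\le\max|a_i|+C\|b\|_N+C\Lambda N^{-1/4}Y+\Lambda\sum_{k<j}w_k|y_k|,$$
with the order of the indices reversed for $S^\dagger$. The discrete Gronwall inequality bounds $Y$ by $\ex^{2\Lambda}$ times the first three terms. The third is absorbed for large $N$.
\end{IEEEproof}

For $u^*\in\Opt$, write the derivative of $E$ at $u^*$ as $v\mapsto\int_\Omega Gv\,dt$, and put $\Gamma=\int_\Omega GG^\top dt$. By (A3), $\Gamma$ is invertible and $\G_\mu(u^*,\zeta)=G^\top(\zeta-\zeta^*)$.

\begin{lemma}[Optimal Controls]\label{lem:opt}
\begin{enumerate}[(a)]
\item $\Opt$ is nonempty and compact in $C(\Omega;\R^m)$. The quantities $\Gamma^{-1}$, $\zeta^*$ and $\Sigma$ are continuous on it.
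\item If admissible controls satisfy $\limsup J(v_i)\le J^*$ and $E(v_i)\to0$, then $\operatorname{dist}_{L^2}(v_i,\Opt)\to0$.
\item There are $a\in(0,\beta/2]$ and $b>0$ with the following property. Let $u^*\in\Opt$, $\pi\in\{\mu,\nu\}$, and $\|z-z^*(t)\|\le b$. On the ball $|u-u^*(t)|\le a$, the function $H_\pi(t,z,\cdot)$ has Hessian at least $\beta I$ and exactly one critical point $\kappa(t,z)$. Near each such $(t,z)$, the map $\kappa$ extends holomorphically to a ball of radius $c$, with bound $C$.
\item The optimal controls are uniformly analytic.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) An optimal relaxed control exists, and it is ordinary by (A2). Since $z^*$ is Lipschitz in time, $H_\mu(t,z^*(t),\cdot)-H_\mu(t',z^*(t'),\cdot)$ has Lipschitz constant $C|t-t'|$ on $U$. Adding \eqref{eq:growth} at $t$ and at $t'$ gives $2\beta|u^*(t)-u^*(t')|\le C|t-t'|$. So the closed set $\Opt$ is compact. Continuity follows from continuous dependence and the formula $\zeta^*=-\Gamma^{-1}\int G\,\G_\mu(u^*,0)\,dt$.

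(b) Every relaxed limit of a subsequence is optimal, so it equals some $u^*\in\Opt$. Test the convergence against $|u-u^*(t)|^2$.

(c) By \eqref{eq:growth}, the Hessian of $H_\mu(t,z^*(t),\cdot)$ at $u^*(t)$ is at least $2\beta I$. Choose $a$ so that it is at least $\frac32\beta I$ on the ball. Passing to $z$ and $\pi$ changes the first two derivatives by $O(b)+o(1)$. For small $b$, the Hessian is then at least $\beta I$ and the gradient at $u^*(t)$ is at most $\beta a/4$. So there is a unique critical point, within $a/4$ of the center. The bounds on the holomorphic function $H_\pi$ in the supremum norm do not depend on $\pi$. The holomorphic implicit function theorem gives the extension.

(d) With $\pi=\mu$ we have $u^*=\kappa(t,z^*)$. Substituting this into the state and costate equations gives a holomorphic differential equation for $z^*$. Thus $z^*$ is uniformly analytic, and so is $u^*$.
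\end{IEEEproof}

We next pass to the integral form of Problem~\ref{prob:D}. A \emph{pair} $(u,r)$ consists of $u\in U^{N+1}$ and nodal residuals $r(s)$ with $\|r\|:=\max_s\|r(s)\|_N\le1$. For each sample, its state and its costate for the multiplier $\zeta$ are defined by
\begin{align}
x&=x^0+S\big(f(\cdot,s,x,u)+r\big),\label{eq:state}\\
p&=g+S^\dagger(F^\top p),\label{eq:costate}
\end{align}
where $F_k=f_x(t_k,s,x_k,u_k)$ and $g=\nabla_x(\varphi+\zeta\cdot e)(s,x_N)$. Put $z_k=(x_k,p_k)$, a function of the sample. We regard $\bar J$ and $\bar E$ as functions of the pair, and write $\bar J_\zeta=\bar J+\zeta\cdot\bar E$.

\begin{problem}[Integral Form]\label{prob:I}
Minimize $\bar J(u,r)$ subject to $\bar E(u,r)=0$ and $\|r\|\le\delta$. Denote the optimal value by $V(\delta)$.
\end{problem}

By Lemma~\ref{lem:S}(a), a feasible point of Problem~\ref{prob:D} is feasible for Problem~\ref{prob:I} with $\delta=\delta_N$ and $r=\DN\bar x-f$. The converse can fail, because \eqref{eq:state} only gives
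\begin{equation}\label{eq:defect}
\DN x-f=\Pi r-(I-\Pi)f .
\end{equation}

\begin{lemma}[Discrete Trajectories]\label{lem:traj}
For two pairs, let $d=\|u'-u\|_N+\|r'-r\|$.
\begin{enumerate}[(a)]
\item Equations \eqref{eq:state}--\eqref{eq:costate} have a unique solution. It is bounded by $C$, depends smoothly on the pair, and satisfies $\max_k\|z_k'-z_k\|\le Cd$. For arbitrary $g\in\R^n$, the solution of \eqref{eq:costate} satisfies $\max_k|p_k|\le C|g|$ and $|g|\le C\|p\|_N$.
\item We have
\begin{align*}
\bar J_\zeta(u',r')-\bar J_\zeta(u,r)={}&\sum_kw_k\big[H_\nu(t_k,z_k,u_k')-H_\nu(t_k,z_k,u_k)\big]\\
&+\int_D\langle p,r'-r\rangle_N\,d\nu+R,
\end{align*}
with $|R|\le Cd^2$. If only the control at node $k$ is changed, then $|R|\le CN^{-1/2}w_k$.
\item Let $v$ be the step function that takes the values $u_0,\dots,u_N$ on consecutive intervals of lengths $w_0,\dots,w_N$. Then
$$\max_k\|z_k-z^{v,\zeta}(t_k)\|+|\bar J-J_\nu(v)|+|\bar E-E_\nu(v)|\le C(\|r\|+N^{-1/4}).$$
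If instead $v$ is a uniformly analytic admissible control with nodal values $u$, this holds with $\ex^{-cN}$ in place of $N^{-1/4}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Lemma~\ref{lem:stab} and the growth bound give $|x_k|\le C$, also when the right side of \eqref{eq:state} is multiplied by a number in $[0,1]$. Schaefer's fixed point theorem gives a solution. Applied to differences and to the linear equations, Lemma~\ref{lem:stab} gives uniqueness, the Lipschitz estimate, invertibility of $I-SF$ and $I-S^\dagger F^\top$, and $|p_k|\le C|g|$. Smoothness follows from the implicit function theorem. Evaluating \eqref{eq:costate} at a node where $|p_k|$ is smallest gives $|g|\le C\|p\|_N$.

(b) Suppress $t$ and $s$. Write $\xi=x'-x=Sy$, where $y=f(x',u')-f(x,u)+r'-r$. Pairing \eqref{eq:costate} with $y$ and using $\xi_N=\sum w_ky_k$ gives
\begin{equation}\label{eq:dual}
g\cdot\xi_N=\langle p,y-F\xi\rangle_N .
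\end{equation}
Let $X=\max_{j,s}|\xi_j(s)|$. Taylor expansion in $x$ of $f$ and of $\varphi+\zeta\cdot e$ now gives the formula, with
$$|R|\le CX^2+CX\sum_jw_j|u'_j-u_j| .$$
In general $X\le Cd$. If only $u_k$ changes, Lemma~\ref{lem:S}(c) bounds $S(f(x,u')-f(x,u))$ by $CN^{-1/4}\sqrt{w_k}$. Taking this vector as $a$ in Lemma~\ref{lem:stab} gives $X\le CN^{-1/4}\sqrt{w_k}$, and hence the sharper bound.

(c) Lemma~\ref{lem:S}(c) with $h=1$ shows that $|t-t_k|\le CN^{-1/4}$ on the $k$th interval. Since $x^v$ is Lipschitz in time,
$$x^v(t_j)=x^0+\sum_{k<j}w_kf(t_k,s,x^v(t_k),u_k)+O(N^{-1/4}).$$
So the nodal values of $x^v$ satisfy \eqref{eq:state} up to $O(\|r\|+N^{-1/4})$, and Lemma~\ref{lem:stab} applies. The costate and the running cost are treated in the same way. If $v$ is uniformly analytic, so is $z^{v,\zeta}$, and we use \eqref{eq:consist} instead.
\end{IEEEproof}

By (b), the gradient of $\bar J_\zeta$ in $u$, for the product $\langle\cdot,\cdot\rangle_N$, has entries $\partial_uH_\nu(t_k,z_k,u_k)$. By (a) it is Lipschitz with respect to $d$. Comparison with the pair $(u^*,0)$ gives, for every $u^*\in\Opt$,
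\begin{equation}\label{eq:near}
\max_k\|z_k-z^{u^*,\zeta}(t_k)\|+\|\nabla_u\bar J_\zeta(u,r)-G^\top(\zeta-\zeta^*)\|_N\le C(\|u-u^*\|_N+\|r\|)+o(1).
\end{equation}

\begin{proposition}[Feasibility]\label{prop:feas}
There is $b_1>0$ with the following property. Let $u^*\in\Opt$, let $(u,r)$ be a pair, and let $\K$ be a set of indices on which $|u_k-u^*(t_k)|\le\beta/2$. Suppose that
$$\|u-u^*\|_N+\|r\|+\sum_{k\notin\K}w_k\le b_1 .$$
For $\lambda\in\R^l$, put $(Q\lambda)_k=G(t_k)^\top\lambda$ on $\K$ and $0$ elsewhere. Then the Jacobian of $\lambda\mapsto\bar E(u+Q\lambda,r)$ at $0$ has an inverse bounded by $C$. This map has a zero with $|\lambda|\le C|\bar E(u,r)|$ and $u+Q\lambda\in U^{N+1}$.

Likewise, if $\|v-u^*\|_\infty\le b_1$, then $v+G^\top\lambda$ is feasible for Problem~\ref{prob:C} for some $|\lambda|\le C|E(v)|$.
\end{proposition}
\begin{IEEEproof}
On a small fixed ball of $\lambda$ the controls stay in $U$. By \eqref{eq:near}, applied with $\zeta=0$ and with the unit vectors, the Jacobian there is $\Gamma+O(b_1+|\lambda|)+o(1)$. Also $|\bar E(u,r)|\le Cb_1+o(1)$. If first the ball and then $b_1$ are chosen small, the map $\lambda\mapsto\lambda-\Gamma^{-1}\bar E(u+Q\lambda,r)$ sends the ball into itself with Lipschitz constant $1/2$. Its fixed point is the required zero. The continuous case is identical.
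\end{IEEEproof}

The next proposition is the main step. It compares a discrete extremal with the exact solution of the state--costate equations that has the \emph{same initial data}. An initial value problem is stable even when the boundary value problem is degenerate, which is why no coercivity is needed.

\begin{proposition}[Shadowing]\label{prop:shadow}
Let $\delta>0$ and $\gamma\ge0$ depend on $N$ and tend to zero, and let $\bar u\in U^{N+1}$ be arbitrary. For large $N$, the function
$$\Phi(u,r)=\bar J(u,r)+\gamma\|u-\bar u\|_N^2$$
has a minimizer $(u,r)$ on the feasible set of Problem~\ref{prob:I} with the following properties, for some $u^*\in\Opt$ and $\zeta$ depending on $N$.
\begin{enumerate}[(a)]
\item $\max_k|u_k-u^*(t_k)|+|\zeta-\zeta^*|\to0$.
\item $|\partial_uH_\nu(t_k,z_k,u_k)|\le C\gamma$ at every node, and $\langle p(s),r(s)\rangle_N=-\delta\|p(s)\|_N$ for every sample.
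\item There are uniformly analytic $\tilde u$ and $\tilde x(\cdot,s)$ with $\|\tilde u-u^*\|_\infty\to0$ and
$$|u_k-\tilde u(t_k)|+|x_k(s)-\tilde x(t_k,s)|\le C(\gamma+\ex^{-cN}).$$
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
\emph{(i) Localization.} Apply Proposition~\ref{prop:feas} to the nodal values of an optimal control, with $r=0$. This gives a feasible pair with $\Phi\le J^*+o(1)$. A minimizer $(u,r)$ exists by compactness. By Lemma~\ref{lem:traj}(c), its step function satisfies $J(v)\le J^*+o(1)$ and $E(v)\to0$. By Lemma~\ref{lem:opt}(b), and since the optimal controls are uniformly Lipschitz, there are $u^*\in\Opt$ with $\|u-u^*\|_N\to0$. Let $\K$ be the set of indices with $|u_k-u^*(t_k)|<\beta/2$. The total weight of the other indices tends to zero.

\emph{(ii) The multiplier.} Put $\Phi_\zeta=\Phi+\zeta\cdot\bar E$. By Proposition~\ref{prop:feas}, there is a unique $\zeta$ for which the gradient of $\lambda\mapsto\Phi_\zeta(u+Q\lambda,r)$ vanishes at $0$. With $\zeta^*$ in place of $\zeta$, this gradient is $o(1)$ by \eqref{eq:near}. Hence $\zeta-\zeta^*\to0$, and then
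\begin{equation}\label{eq:tube}
\max_k\|z_k-z^*(t_k)\|\to0 .
\end{equation}
Let $(u',r')$ be a pair at distance $d$ from $(u,r)$, with $\|r'\|\le\delta$, to which Proposition~\ref{prop:feas} applies with the same $\K$. Its correction satisfies $|\lambda|\le C|\bar E(u',r')|\le Cd$. Along this correction the gradient of $\Phi_\zeta$ in $\lambda$ is $O(d)$. The corrected pair is feasible, so minimality gives
\begin{equation}\label{eq:lagr}
\Phi_\zeta(u',r')-\Phi_\zeta(u,r)\ge-Cd\,|\bar E(u',r')| .
\end{equation}

\emph{(iii) The control.} Replace one value $u_k$ by $u^*(t_k)$. Then $d\le C\sqrt{w_k}$, and $|\bar E(u',r)|\le Cw_k$ by Lemma~\ref{lem:traj}(b). Insert that lemma, with its sharper remainder, in \eqref{eq:lagr} and divide by $w_k$. Uniformly in $k$,
$$H_\nu(t_k,z_k,u_k)\le H_\nu(t_k,z_k,u^*(t_k))+o(1).$$
Together with \eqref{eq:tube} and \eqref{eq:growth}, this proves (a).

Every $u_k$ is therefore interior to $U$. The right side of \eqref{eq:lagr} is $O(d^2)$, so small variations give $\partial_uH_\nu(t_k,z_k,u_k)=-2\gamma(u_k-\bar u_k)$. This is the first part of (b). By the strong convexity in Lemma~\ref{lem:opt}(c), with $\pi=\nu$,
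\begin{equation}\label{eq:feedback}
u_k=\kappa(t_k,z_k)+O(\gamma).
\end{equation}

\emph{(iv) The residual.} Small variations of $r$ in \eqref{eq:lagr} show that each $r(s)$ minimizes $\langle p(s),\cdot\rangle_N$ on the ball of radius $\delta$. This completes (b). Put $\sigma(s)=\|p(s)\|_N\le C$. We claim that the minimizer can be chosen so that
\begin{equation}\label{eq:q}
r(s)=-\delta q(s),\qquad p(s)=\sigma(s)q(s),\qquad\|q(s)\|_N\le1,
\end{equation}
where $q(s)$ solves \eqref{eq:costate} for some vector $g$.

If $\sigma(s)>0$, take $q=p/\sigma$. If $\sigma(s)=0$, keep $u$ fixed and replace $r(s)$ by a residual of least norm that gives the same terminal state. This preserves $\Phi$, $\bar E$, the equality $p(s)=0$, and the functions $H_\nu(t_k,z_k,\cdot)$. It moves $z_k$ by $O(\delta)$, so (a), (b), \eqref{eq:tube} and \eqref{eq:feedback} remain valid. By \eqref{eq:dual}, the gradient of $r(s)\mapsto g\cdot x_N(s)$ is the solution of \eqref{eq:costate}, which is nonzero for $g\ne0$. The Lagrange multiplier rule therefore shows that the new $r(s)$ solves \eqref{eq:costate} for some $g$. Take $q=-r/\delta$. This proves the claim.

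By Lemma~\ref{lem:traj}(a), $|q_k(s)|\le C$. In forward form, \eqref{eq:costate} reads $q=q^0-\tilde S(F^\top q)$, where $q^0=g+\sum_kw_kF_k^\top q_k$ is bounded by $C$.

\emph{(v) Comparison with an exact solution.} Extend $\kappa(t,\cdot)$ to all $z$ by radial retraction onto the ball $\|z-z^*(t)\|\le b$. The extension has values in $U$ and Lipschitz constant $C$ in $(t,z)$. Keep the numbers $\sigma(s)$ fixed. For a function $y=(x,q)$ of the sample, define
$$\Psi(t,y)(s)=\big(f(t,s,x(s),\hat u)-\delta q(s),\ -f_x(t,s,x(s),\hat u)^\top q(s)\big),\qquad\hat u=\kappa(t,(x,\sigma q)).$$
In the supremum norm, $\Psi$ is Lipschitz on bounded sets, with constants independent of the number of samples. By \eqref{eq:feedback} and \eqref{eq:q}, the discrete variables satisfy
$$y=y^0+\operatorname{diag}(S,\tilde S)\Psi(\cdot,y)+O(\gamma),\qquad y^0=(x^0,q^0).$$

Let $\tilde y=(\tilde x,\tilde q)$ solve $\dot{\tilde y}=\Psi(t,\tilde y)$ with $\tilde y(-1)=y^0$. While $\delta\|\tilde q\|\le1$, the growth bound gives $\|\tilde x\|\le C$, and the linear equation then gives $\|\tilde q\|\le C$. Since $\delta\to0$, the solution exists and is bounded on all of $\Omega$. Now \eqref{eq:consist} and Lemma~\ref{lem:stab} give
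\begin{equation}\label{eq:shadow}
\max_k\|y_k-\tilde y(t_k)\|\le C\big(\gamma+\operatorname{dist}_\infty(\dot{\tilde y},\Pol_{N-2})\big).
\end{equation}

We use \eqref{eq:shadow} twice. First, $\dot{\tilde y}$ is Lipschitz, so the right side tends to zero by Jackson's theorem. By \eqref{eq:tube}, $(\tilde x,\sigma\tilde q)-z^*$ tends to zero at the nodes, and so uniformly on $\Omega$. The retraction is therefore inactive near $\tilde y$. By Lemma~\ref{lem:opt}(c), $\Psi$ is holomorphic and bounded on balls of fixed radius about the graph of $\tilde y$. Hence $\tilde y$ and $\tilde u=\kappa(t,(\tilde x,\sigma\tilde q))$ are uniformly analytic. The distance in \eqref{eq:shadow} is then at most $C\ex^{-cN}$. With \eqref{eq:feedback} this gives the estimate in (c). Finally, $\tilde u-u^*$ is uniformly Lipschitz and tends to zero at the nodes, so it tends to zero uniformly.
\end{IEEEproof}

\section{Main Result}\label{sec:main}

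\begin{theorem}[Consistency with Rates]\label{thm:main}
Assume (A1)--(A3). There are $c_0,\theta,C>0$ and $\rho>1$, depending only on Problem~\ref{prob:C}, with the following property. Let $\nu_N\to\mu$ weakly, let $\ex^{-c_0N}\le\delta_N\to0$, and put $\varepsilon_N=\delta_N+\Err$. Then Problem~\ref{prob:D} has an optimal solution for all large $N$. For every sequence of globally optimal solutions $(\bar x,\bar u)$, with costs $\bar J^*_N$ and interpolants $v_N=\I\bar u$, the following hold for large $N$.
\begin{enumerate}[(a)]
\item The polynomial $v_N$ has values in $U$ on $\Omega$, and $|v_N|\le C$ on $\B_\rho$. For every sample,
$$\|\I\bar x(s)-x^{v_N}(\cdot,s)\|_{H^1(\Omega)}\le C\delta_N .$$
\item We have $|J(v_N)-J^*|+|E(v_N)|\le C\varepsilon_N$, and there is $u_N^*\in\Opt$ with
$$\sup_{\B_\rho}|v_N-u_N^*|\le C\varepsilon_N^\theta .$$
In particular, $\{v_N\}$ is relatively compact in every $H^k(\Omega)$, and all its limit points are optimal.
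\item The optimal cost satisfies
$$\bar J_N^*=J^*-\delta_N\max_{\Opt}\Sigma+o(\delta_N)+O(\Err).$$
If $\Err=o(\delta_N)$, every limit point of $\{v_N\}$ maximizes $\Sigma$ over $\Opt$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The proof has five steps. Write $\delta=\delta_N$ and $\varepsilon=\varepsilon_N$. Finitely many exponentially small errors occur, with exponents that depend only on Problem~\ref{prob:C}. We take $c_0$ smaller than all these exponents, so that each such error is $o(\delta)$.

\emph{(i) Problems \ref{prob:D} and \ref{prob:I} have nearly the same value.} Take a minimizer from Proposition~\ref{prop:shadow} with $\gamma=0$ and any positive tolerance tending to zero. Its nodal velocities $f$ are exponentially close to the nodal values of the uniformly analytic function $f(t,s,\tilde x,\tilde u)$. Hence there is $c_1>0$, depending only on Problem~\ref{prob:C}, such that
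$$\|(I-\Pi)f\|_N\le\eta:=\ex^{-c_1N}$$
for every sample. Use this with the tolerance $\delta-\eta$. By \eqref{eq:defect}, the minimizer is feasible for Problem~\ref{prob:D}. The feasible set of that problem is compact by Lemma~\ref{lem:traj}(a). So it has an optimal solution, and $\bar J_N^*\le V(\delta-\eta)$.

Now take the minimizer for the tolerance $\delta$, multiply its residual by $1-\eta/\delta$, and restore $\bar E=0$ by Proposition~\ref{prop:feas}. The cost changes by $O(\eta)$. Therefore
\begin{equation}\label{eq:sandwich}
V(\delta)\le\bar J_N^*\le V(\delta-\eta)\le V(\delta)+C\eta .
\end{equation}

\emph{(ii) Uniform analyticity.} Apply Proposition~\ref{prop:shadow} with the given optimal $\bar u$, the tolerance $\delta$, and $\gamma=\eta^{1/3}$. We keep the resulting $(u,r)$, $u^*$, $\zeta$ and $\tilde u$ for the rest of the proof. Comparison with $(\bar x,\bar u)$ gives
$$V(\delta)+\gamma\|u-\bar u\|_N^2\le\Phi(u,r)\le\bar J_N^* .$$
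By \eqref{eq:sandwich},
\begin{equation}\label{eq:close}
\|u-\bar u\|_N\le C\eta^{1/3},\qquad|\bar J(u,r)-\bar J_N^*|\le C\eta .
\end{equation}
Let $P$ be the Chebyshev truncation of $\tilde u$ of degree $N$. It is uniformly analytic and exponentially close to $\tilde u$. By \eqref{eq:close} and Proposition~\ref{prop:shadow}(c),
$$\|v_N-P\|_\infty\le(N+1)\|\bar u-P\|_N\le C\ex^{-cN}.$$
So the polynomial $v_N-P$ is bounded on $\B_{\rho'}$ whenever $\log\rho'\le c$, and $v_N$ is uniformly analytic. It is exponentially close to $\tilde u$. Hence $\|v_N-u^*\|_\infty\to0$, and $v_N$ is admissible.

\emph{(iii) The states.} Lemma~\ref{lem:traj}(c), applied to $v_N$, gives $|\bar x_k(s)-x^{v_N}(t_k,s)|\le C\delta$ and
\begin{equation}\label{eq:true}
|J(v_N)-\bar J_N^*|+|E(v_N)|\le C\varepsilon .
\end{equation}
The dynamics constraint then gives $\|\DN\bar x-\dot x^{v_N}\|_N\le C\delta$. The function $\dot x^{v_N}$ is uniformly analytic, so the same bound holds in $L^2$. The initial values agree, and (a) follows.

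\emph{(iv) The cost.} Let $u^\sharp$ maximize $\Sigma$ on $\Opt$, with multiplier $\zeta^\sharp$. At the pair $(u^\sharp,0)$, both $\bar J-J^*$ and $\bar E$ are $O(\Err)+o(\delta)$. Let $p^\sharp$ be the costate of this pair for $\zeta^\sharp$. Change the residual to $-\delta p^\sharp(s)/\|p^\sharp(s)\|_N$, or to $0$ where $p^\sharp(s)=0$. By Lemma~\ref{lem:traj}, this lowers $\bar J_{\zeta^\sharp}$ by $\delta\Sigma(u^\sharp)+o(\delta)$. Restoring $\bar E=0$ moves the control by $O(\varepsilon)$. By \eqref{eq:near}, it changes $\bar J_{\zeta^\sharp}$ by $o(\varepsilon)$. With \eqref{eq:sandwich} we obtain
\begin{equation}\label{eq:upper}
\bar J_N^*\le J^*-\delta\Sigma(u^\sharp)+o(\delta)+C\Err .
\end{equation}

For the lower bound, remove the residual from $(u,r)$. Lemma~\ref{lem:traj}(b), Proposition~\ref{prop:shadow}(b), \eqref{eq:tube} and \eqref{eq:close} give
$$\bar J_\zeta(u,0)=\bar J_N^*+\delta\Sigma(u^*)+o(\delta).$$
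On the other hand, \eqref{eq:close} and Lemma~\ref{lem:traj}(c) give
$$\bar J_\zeta(u,0)=(J+\zeta\cdot E)(v_N)+O(\Err)+o(\delta).$$
By \eqref{eq:true} and Proposition~\ref{prop:feas}, a correction of size $O(\varepsilon)$ makes $v_N$ feasible for Problem~\ref{prob:C}. Along it $\G_\mu(\cdot,\zeta)$ tends to zero, since $\G_\mu(u^*,\zeta^*)=0$. Thus $(J+\zeta\cdot E)(v_N)\ge J^*-o(\varepsilon)$, and
\begin{equation}\label{eq:lower}
\bar J_N^*\ge J^*-\delta\Sigma(u^*)-o(\delta)-C\Err .
\end{equation}
Since $\Sigma(u^*)\le\Sigma(u^\sharp)$, the bounds \eqref{eq:upper} and \eqref{eq:lower} give the expansion in (c). If $\Err=o(\delta)$, they also force $\Sigma(u^*)\to\Sigma(u^\sharp)$. Continuity of $\Sigma$ then proves the rest of (c). The first estimate in (b) follows from the expansion and \eqref{eq:true}.

\emph{(v) The controls.} By Proposition~\ref{prop:shadow}(b), step (ii) and Lemma~\ref{lem:traj}, the function $\G_\nu(v_N,\zeta)$ is $O(\delta)$ at the nodes. It is uniformly analytic, so it is $O(\delta)$ in $L^2$.

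The functional $(J_\nu-J)+\zeta\cdot(E_\nu-E)$ is $O(\Err)$ on the ball of radius $\beta/2$ about $v_N$ in $L^\infty$, and its second derivative is bounded there. A difference quotient with step $\Err^{1/2}$ shows that its gradient at $v_N$ is $O(\Err^{1/2})$ in $L^1$. Hence $\|\G_\mu(v_N,\zeta)\|_1\le C\varepsilon^{1/2}$. This function is uniformly Lipschitz in time, so $\|\G_\mu(v_N,\zeta)\|_\infty\le C\varepsilon^{1/4}$.

Define a map from an open subset of $C(\Omega;\R^m)\times\R^l$ to $C(\Omega;\R^m)\times\R^{l+1}$ by
$$\Theta(v,\zeta)=\big(\G_\mu(v,\zeta),\ E(v),\ J(v)-J^*\big).$$
We have shown that $\|\Theta(v_N,\zeta)\|\le C\varepsilon^{1/4}$. Near the compact set $\{(u^*,\zeta^*):u^*\in\Opt\}$, all controls are admissible, and $\Theta$ is real analytic by the analytic implicit function theorem. It vanishes on this set, and the control of any nearby zero is optimal.

At $(u^*,\zeta^*)$, the derivative of $\G_\mu$ in $v$ is a sum of two operators. The first is multiplication by $\partial_u^2H_\mu\ge2\beta I$, which is invertible. The second acts through the variation of $z^{v,\zeta}$. It maps bounded sets to bounded, uniformly Lipschitz sets, so it is compact. Thus the derivative of $\Theta$ is Fredholm. Lemma~\ref{lem:loj} in the Appendix and a finite covering give $\theta'>0$ and $u_N^*\in\Opt$ with
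$$\Delta:=\|v_N-u_N^*\|_\infty\le C\varepsilon^{\theta'}.$$

Both controls are bounded on a common ellipse $\B_{\rho_1}$. The $k$th Chebyshev coefficient of their difference is at most $C\min(\Delta,\rho_1^{-k})\le C\Delta^{1/2}\rho_1^{-k/2}$. Summing the series on $\B_\rho$, with $\rho=\rho_1^{1/4}$, proves (b) with $\theta=\theta'/2$.
\end{IEEEproof}

\begin{corollary}[Tensor LGL Grids]
Assume (A1)--(A3). Let $D$ be a box with normalized Lebesgue measure, and let the data be holomorphic jointly in $s$ and the other variables. Let $\nu_N$ be the tensor LGL rule of order $N_s$, with $N_s\to\infty$. Then Theorem~\ref{thm:main} holds with $\Err\le C\ex^{-cN_s}$, whatever the relation between $N$ and $N_s$. In particular:
\begin{enumerate}[(a)]
\item If $N_s\ge N$ and $\delta_N=\ex^{-c_0N}$, the cost converges exponentially, and so does the distance from $v_N$ to $\Opt$ in every $H^k(\Omega)$.
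\item If $N_s/\log N\to\infty$ and $\delta_N=c_dN^{1-\alpha}$, as in \cite{RL}, then
$$N^{\alpha-1}(J^*-\bar J_N^*)\to c_d\max_{\Opt}\Sigma .$$
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
By Gronwall's inequality, the functions $s\mapsto(\varphi,e)(s,x^v(1,s))$ extend holomorphically to a neighborhood of $D$, with the neighborhood and the bound independent of the admissible control $v$. They are therefore within $C\ex^{-cN_s}$ of polynomials that the rule integrates exactly. The weights are positive, so $\Err\le C\ex^{-cN_s}$. Now apply Theorem~\ref{thm:main}.
\end{IEEEproof}

For the robust $\pi$ pulse the costates are unit vectors, so $\Sigma=\sqrt2$. In the setting of part (b), its cost error therefore has order exactly $N^{1-\alpha}$. Two further examples show limits on any extension of the theorem.

\begin{remark}[The Exponent]
No single $\theta$ serves all problems. Take one system, with $\dot x=u$, $x(-1)=0$, $U=[-1,1]$, $\Lc=u^2$, and $\varphi(x)=x^{2j}-x^2/2$ for an integer $j\ge2$. The only optimal control, ordinary or relaxed, is $0$, and (A1)--(A3) hold. In Problem~\ref{prob:D}, put $X=\bar x_N$ and $b=\sum w_kr_k$, so that $|b|\le\sqrt2\delta_N$. For given $X$ and $b$, the best control is the constant $(X-b)/2$, and the cost is $X^{2j}-bX+b^2/2$. For small $\delta_N$, the minimum has $|b|=\sqrt2\delta_N$ and $|X|=(|b|/(2j))^{1/(2j-1)}$. The control error thus has order exactly $\delta_N^{1/(2j-1)}$.
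\end{remark}

\begin{remark}[Terminal Constraints on Every Member]
The cost estimate can fail if a terminal constraint is imposed for each $s$. Take $\dot x=sx+u$ with $s\in[-1,1]$, $x(-1,s)=0$, the cost $\int u^2dt$, and a large interval $U$. Let $u^*=\sum_k\ex^{-\sqrt k}L_k/\|L_k\|_2$, a $C^\infty$ function, and require $x(1,s)=x^{u^*}(1,s)$ for all $s$. The functions $\ex^{s(1-t)}$ span a dense subspace of $L^2(\Omega)$, so $u^*$ is the only feasible control.

Let $v$ be the truncation of $u^*$ at degree $j=\lceil\alpha\log N\rceil$. By orthogonality and Taylor expansion of $\ex^{s(1-t)}$, it misses each target by $O(1/j!)=O(N^{-\alpha})$. Its trajectories are bounded by $C2^j$ on $\B_2$, so their interpolants have exponentially small residuals. Adding a linear function of size $O(N^{-\alpha})$ to each interpolant meets the targets, within the tolerance $c_dN^{1-\alpha}$. The cost of this discrete solution is $\|v\|_2^2\le J^*-\ex^{-2\sqrt{j+1}}$. For every choice of samples, the cost error is then at least $\exp(-C_\alpha\sqrt{\log N})$, which decays more slowly than any power of $N$.
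\end{remark}

\section{Conclusion}
For analytic ensembles whose optimal relaxed controls are ordinary, normal and regular, optimality alone makes the discrete controls uniformly analytic. This supplies the compactness of the control interpolants that the argument of \cite{RL} requires, and it gives rates at degenerate and nonisolated optima with constants independent of the number of sampled systems. When the sampling error is negligible, the tolerance determines the first-order cost error, and the limit points are optimal controls of largest mean costate norm. We have not treated state constraints, junctions on the boundary of the control set, or data of finite smoothness.

\appendices
\section{The {\L}ojasiewicz Inequality}
The classical inequality reads as follows \cite{BM}. If $g$ is a real analytic map between finite-dimensional spaces and $g(a_0)=0$, then there are $C,\theta>0$ such that $\operatorname{dist}(a,g^{-1}(0))\le C|g(a)|^\theta$ near $a_0$. We use a standard consequence.

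\begin{lemma}\label{lem:loj}
Let $\Theta$ be a real analytic map between Banach spaces, with $\Theta(y_0)=0$ and a Fredholm derivative at $y_0$. Then there are $C>0$ and $\theta\in(0,1]$ such that $\operatorname{dist}(y,\Theta^{-1}(0))\le C\|\Theta(y)\|^\theta$ near $y_0$.
\end{lemma}
\begin{IEEEproof}
Let $P$ and $Q$ be bounded projections onto the kernel and the range of the derivative. The map $y\mapsto(P(y-y_0),Q\Theta(y))$ is a local analytic diffeomorphism. Let $\psi(a)$ be the preimage of $(a,0)$. For $a=P(y-y_0)$ we have $\|y-\psi(a)\|\le C\|\Theta(y)\|$, and hence $\|\Theta(\psi(a))\|\le C\|\Theta(y)\|$. The analytic map $\Theta\circ\psi$ is defined near $0$ in a finite-dimensional space, and takes values in the finite-dimensional space $\ker Q$. Apply the classical inequality to it, and use that $\psi$ is Lipschitz.
\end{IEEEproof}

\end{document}
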